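# A Short Convergence Proof for the Mixed-Integer and Asynchronous Level Decomposition on Compact Sets

Claude

*Autonomous unpublished manuscript*

**Abstract:** The asynchronous level decomposition of Colonetti, Finardi, and de Oliveira minimizes a sum of convex functions over a possibly mixed-integer set without waiting for all parallel workers at each iteration. Its authors proved that the optimality gap vanishes when the set is compact, the workers are responsive, the subgradients are bounded, and only finitely many feasibility cuts are generated. Their proof divides the run into blocks delimited by critical iterations and shows, with the help of a lemma from the convex theory, that each block is finite. In this work, we prove the same theorem, under the same hypotheses, without critical iterations, blocks, or lemmas. If the gap stayed away from zero, the workers would be coordinated only finitely often. The stability center would then stop moving, and the coordination test would drive the iterates out of every bounded set. The same argument allows suboptimal master solutions and any schedule for moving the center to the best known point.

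**Keywords:** stochastic programming; mixed-integer optimization; asynchronous computing; level decomposition; convergence analysis

## 1. Introduction

In two-stage stochastic unit commitment, the on/off decisions of generating units are taken first, and the dispatch is chosen once the uncertainty is revealed [1]. Benders decomposition [2] separates such a problem into a mixed-integer master program (MP) and scenario subproblems, which can be distributed among parallel workers. The underlying cutting-plane method [3] is often stabilized by a level constraint [4], and the result is known as level decomposition (LD). Synchronous LD over discrete and mixed-integer sets is analyzed in References [5,6].

A synchronous method advances at the pace of its slowest worker. An asynchronous one avoids this wait, but its workers evaluate different points, so an upper bound on the optimal value is no longer available at each iteration. For convex problems, Reference [7] recovers upper bounds by occasionally sending one common point to all workers, an operation called coordination. Asynchronous trust-region and proximal bundle methods, also for convex problems, are given in References [8,9].

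In Reference [10], Colonetti, Finardi, and de Oliveira introduce a coordination test suited to nonconvex sets. Their main result, Theorem 1, states that the gap tends to zero on a compact set, given responsive workers, bounded subgradients, and finitely many feasibility cuts. We know of no other proof of this theorem than theirs. Following Reference [7], and a tradition that goes back to Reference [4], it groups the iterations into blocks according to the decrease of the gap. A lemma taken from Reference [7] keeps the stability center fixed in each block. Two counting arguments then show that each block is finite, and a geometric estimate across blocks gives the conclusion.

In this work, we show that the block structure is unnecessary. Our observation is that the center has to be controlled only after the *last* coordination. From then on the best known point cannot change, and the center, which is only ever overwritten by that point, moves at most once more.

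The two elementary estimates that remain are not ours. The separation of coordination points is Kelley's compactness argument [3], in the form used in item (ii) of the proof in Reference [10]. The growth of the distance to the center is the idea of item (i) of that proof. Our contribution is to show that, joined by the observation above, these estimates prove the theorem on their own. Both are derived below, and no result from the references is used.

The remainder of the paper has three parts. Section 2 states the problem, with the algorithm in Section 2.1, the proof in Section 2.2, and some variants in Section 2.3. Section 3 compares the two proofs, and Section 4 concludes.

## 2. Materials and Methods

We consider the problem

$$f_*:=\inf_{x\in\mathcal X} f(x),\qquad f(x):=c^Tx+f^1(x)+\dots+f^w(x). \tag{1}$$

The set $\mathcal X\subset\mathbb R^n$ is compact and need not be convex, and each $f^j:\mathbb R^n\to\mathbb R\cup\{+\infty\}$ is convex. In two-stage programming, $f^j$ is the sum of the recourse functions of a group of scenarios.

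A point $x\in\mathcal X$ is *feasible* if $f(x)<\infty$. Given a feasible iterate $x_i$, worker $j$ returns $f^j(x_i)$ and a subgradient $g_i^j\in\partial f^j(x_i)$. An infeasible trial point is removed by a *feasibility cut*, a linear inequality that it violates and that all feasible points satisfy. We write $\|\cdot\|$ for the Euclidean norm. For any other norm, it suffices to measure subgradients in the dual norm in the proof.

### 2.1. The Asynchronous Level Decomposition

Let $J^j$ contain the indices of the iterates for which worker $j$ has answered. Given a stability center $\hat x$ and a level $f^{\rm lev}$, the MP is

$$\begin{cases}\displaystyle\min_{x,r} & \|x-\hat x\|\\ \text{s.t.} & x\in\mathcal X \text{ satisfies the feasibility cuts},\\ & f^j(x_i)+\langle g_i^j,x-x_i\rangle\le r_j,\qquad i\in J^j,\ j=1,\dots,w,\\ & c^Tx+r_1+\dots+r_w\le f^{\rm lev}.\end{cases} \tag{2}$$

Coordination is governed by the test

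$$\|x_k-\hat x\|^2\ \ge\ \|x_{k-1}-\hat x\|^2+\Big(\frac{\alpha\Delta_{k-1}}{L}\Big)^2, \tag{3}$$

in which the center $\hat x$ and the parameter $L$ have their current values, and $\Delta_{k-1}$ is the gap at the end of iteration $k-1$.

Algorithm 1 restates the method of Reference [10], with the original line numbers in parentheses. We call a coordination *open* while some of its answers are missing, which is the condition $rr>0$ of that reference.

---

**Algorithm 1:** Asynchronous LD of Reference [10].

**Step 0** (line 1). Choose $\mathrm{tol}_\Delta\ge0$, $\alpha\in(0,1)$, $L>0$, finite bounds $f^{\rm low}<f_*$ and $f^{\rm up}>f_*+\mathrm{tol}_\Delta$, and a feasible point $x_0$. Set $x_1=\hat x=x_{\rm best}=x_0$, $\Delta_0=f^{\rm up}-f^{\rm low}$, $\hat\Delta=\infty$, and $J^j=\emptyset$ for all $j$. All workers are available, and no coordination is open.

For $k=1,2,\dots$, perform Steps 1–4.

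**Step 1** (lines 3–13). If no coordination is open and (3) fails, open a coordination at $x_k$.

**Step 2** (lines 14–35). Send $x_k$ to the available workers. Collect the answers that have arrived, and add their cuts to (2). If a coordination is open, say at $x_s$, do the following.

- Send $x_s$ to each worker that was busy when the coordination opened and has just finished that earlier task.
- If all $w$ answers at $x_s$ have arrived, *close* the coordination. That is, compute $f(x_s)$ and $g_s:=c+\sum_j g_s^j$, set $L\leftarrow\max\{L,\|g_s\|\}$, and, if $f(x_s)<f^{\rm up}$, set $f^{\rm up}\leftarrow f(x_s)$ and $x_{\rm best}\leftarrow x_s$.

**Step 3** (lines 36–39). Set $\Delta\leftarrow f^{\rm up}-f^{\rm low}$. If $\Delta\le\mathrm{tol}_\Delta$, stop and return $x_{\rm best}$. If $\Delta\le\alpha\hat\Delta$, set $\hat x\leftarrow x_{\rm best}$ and $\hat\Delta\leftarrow\Delta$. Set $f^{\rm lev}\leftarrow f^{\rm up}-\alpha\Delta$.

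**Step 4** (lines 40–48). If (2) is infeasible, set $f^{\rm low}\leftarrow f^{\rm lev}$ and return to Step 3. Otherwise, obtain $x_{k+1}$ by solving (2). If $f(x_{k+1})=\infty$, add a feasibility cut and repeat Step 4.

---

We denote by $\Delta_k$ and $f_k^{\rm up}$ the values of $\Delta$ and $f^{\rm up}$ at the end of iteration $k$.

As in any level method, the gap is nonnegative and never increases. Indeed, by convexity, a feasible $x$ with $f(x)\le f^{\rm lev}$ satisfies the constraints of (2) with $r_j=f^j(x)$. An infeasible MP therefore implies $f^{\rm lev}\le f_*$, so $f^{\rm low}\le f_*\le f^{\rm up}$ at all times. Moreover, $f^{\rm up}$ is only ever lowered, and each update of $f^{\rm low}$ multiplies the gap by $\alpha$.

### 2.2. Convergence Analysis

The hypotheses are those of Reference [10].

**Hypothesis 1 (H1).** *Workers are responsive: every request is answered after finitely many iterations.*

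**Hypothesis 2 (H2).** *The number of feasibility cuts generated is finite.*

**Hypothesis 3 (H3).** *The subgradients returned by the workers form a bounded set.*

No uniform bound on the delays is assumed. By H1, every coordination eventually closes, because it waits for at most two answers from each worker. By H3, there is $\Gamma>0$ such that $\|g_s\|\le\Gamma$ at every coordination point $x_s$.

**Theorem 1.** *Let $\mathcal X$ be compact, let H1–H3 hold, and let $\mathrm{tol}_\Delta=0$. Then either Algorithm 1 stops with $\Delta=0$, or the gaps computed in Step 3 converge to zero. In particular, $\lim_k\Delta_k=0$ whenever there are infinitely many iterations.*

This is Theorem 1 of Reference [10], worded so as to include a run that raises the lower bound forever within a single iteration.

**Proof of Theorem 1.** Suppose that the gap stays above some $\delta>0$. Then the algorithm does not stop, and it returns from Step 4 to Step 3 only finitely often, since each return multiplies the gap by $\alpha$. In view of H2, every iteration ends.

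*There are only finitely many coordinations.* Let coordinations be opened at iterations $s<t$. The first was closed in Step 2 of iteration $t-1$ or earlier, and hence before $x_t$ was computed. Thus $f^{\rm up}_{t-1}\le f(x_s)$, and the MP that produced $x_t$ contained all $w$ cuts at $x_s$. Adding these cuts to the level constraint gives

$$f(x_s)+\langle g_s,x_t-x_s\rangle\ \le\ f^{\rm up}_{t-1}-\alpha\Delta_{t-1}\ \le\ f(x_s)-\alpha\delta. \tag{4}$$

Consequently, $\|x_t-x_s\|\ge\alpha\delta/\Gamma$. A subset of the compact set $\mathcal X$ whose points are pairwise this far apart is finite.

*After the last coordination closes, the iterates escape.* From then on, (3) holds at every iteration, since otherwise Step 1 would open another coordination. Both $L$ and $x_{\rm best}$ are now constant, because they change only when a coordination closes. The center can only be overwritten by $x_{\rm best}$, so it changes at most once more. Hence, for all large $k$,

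$$\|x_k-\hat x\|^2\ \ge\ \|x_{k-1}-\hat x\|^2+(\alpha\delta/L)^2, \tag{5}$$

with $\hat x$ and $L$ independent of $k$. It follows that $\|x_k-\hat x\|\to\infty$, which is impossible in the bounded set $\mathcal X$. $\square$

**Corollary 1.** *Let $\mathcal X$ be compact, let H1–H3 hold, and let $\mathrm{tol}_\Delta>0$. Then Algorithm 1 stops after finitely many steps, and $f(x_{\rm best})\le f_*+\mathrm{tol}_\Delta$.*

**Proof of Corollary 1.** In a run that never stops, the gap stays above $\delta=\mathrm{tol}_\Delta$, and the preceding argument gives a contradiction. At termination, $f^{\rm up}\le f^{\rm low}+\mathrm{tol}_\Delta\le f_*+\mathrm{tol}_\Delta$. The upper bound is then below its initial value, so it has been updated and equals $f(x_{\rm best})$. $\square$

### 2.3. Dynamic Task Allocation and Other Variants

The proof uses few details of the algorithm, so it also covers several modifications. The first is the dynamic allocation of tasks proposed in Section 2.3 of Reference [10]. Freedom in the choice of the center, as in the second, is familiar from synchronous methods [5,6].

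**Corollary 2.** *Let $\mathcal X$ be compact and let H1–H3 hold. Theorem 1 and Corollary 1 remain valid under any combination of the following changes.*

- *(a) The components $f^j$ are assigned to workers dynamically, provided that every coordination closes after finitely many iterations.*
- *(b) Step 3 decides by an arbitrary rule whether to set $\hat x\leftarrow x_{\rm best}$.*
- *(c) Step 4 takes $x_{k+1}$ from any solution of the constraints of (2), optimal or not.*
- *(d) Linearizations other than those collected by coordinations are discarded at will.*

**Proof of Corollary 2.** Under each change, an infeasible MP still implies $f^{\rm lev}\le f_*$, so the gap remains nonnegative and non-increasing. Inequality (4) requires only that $x_t$ satisfy the level constraint and the cuts of the earlier coordinations. Inequality (5) requires only that coordinations close, that Step 1 be obeyed, that $L$ and $x_{\rm best}$ change only at closings, and that $\hat x$ be overwritten only by $x_{\rm best}$. Changes (a)–(d) preserve all of these properties. $\square$

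## 3. Comparison with the Original Proof

Table 1 lists the ingredients of the two proofs.

**Table 1.** Ingredients of the two proofs of Theorem 1.

| Ingredient | Reference [10] | This work |
|---|---|---|
| Critical iterations $k(\ell)$ and blocks $K^\ell$ | Used | Not used |
| Geometric decay of the gap across blocks (their inequality (6)) | Used | Not used |
| Feasible MP and fixed center in each block (their Lemma 1, from Reference [7]) | Used | Not used |
| The rule $\Delta\le\alpha\hat\Delta$ for moving the center | Used | Not used |
| A bound on $L$ derived from H3 | Used | Not used |
| Separation of coordination points | Within each block | Once, for the whole run |
| Growth of the distance to the center | Between coordinations, within each block | Once, after the last coordination |

The block structure is not hidden in the new proof. For instance, Corollary 2(b) permits moving the center to $x_{\rm best}$ at every iteration. The center then need not stay fixed between significant decreases of the gap, as Lemma 1 of Reference [10] requires, yet the proof in Section 2.2 applies word for word.

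The two remaining estimates rest on the cuts and on the coordination test, and any proof has to use both features. Without the linearizations, the MP would always be feasible, and $f^{\rm low}$ would keep its initial value below $f_*$. If the test never opened a coordination, $f^{\rm up}$ would keep its initial value above $f_*$. In either case the gap would stay away from zero.

## 4. Conclusions

We have given a self-contained proof of the convergence theorem of Reference [10] under its original assumptions: a compact set, responsive workers, finitely many feasibility cuts, and bounded subgradients. A gap that stays away from zero allows only finitely many coordinations, and after the last one the iterates cannot remain bounded. The argument needs no critical iterations and no auxiliary lemma. It also shows that convergence does not depend on when the center is moved to the best known point, or on solving the MP to optimality.

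## References

1. Tahanan, M.; van Ackooij, W.; Frangioni, A.; Lacalandra, F. Large-Scale Unit Commitment under Uncertainty. *4OR* **2015**, *13*, 115–171.
2. Benders, J.F. Partitioning Procedures for Solving Mixed-Variables Programming Problems. *Numer. Math.* **1962**, *4*, 238–252.
3. Kelley, J.E., Jr. The Cutting-Plane Method for Solving Convex Programs. *J. Soc. Ind. Appl. Math.* **1960**, *8*, 703–712.
4. Lemaréchal, C.; Nemirovskii, A.; Nesterov, Y. New Variants of Bundle Methods. *Math. Program.* **1995**, *69*, 111–147.
5. De Oliveira, W. Regularized Optimization Methods for Convex MINLP Problems. *TOP* **2016**, *24*, 665–692.
6. Van Ackooij, W.; Frangioni, A.; de Oliveira, W. Inexact Stabilized Benders' Decomposition Approaches with Application to Chance-Constrained Problems with Finite Support. *Comput. Optim. Appl.* **2016**, *65*, 637–669.
7. Iutzeler, F.; Malick, J.; de Oliveira, W. Asynchronous Level Bundle Methods. *Math. Program.* **2020**, *184*, 319–348.
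8. Kim, K.; Petra, C.G.; Zavala, V.M. An Asynchronous Bundle-Trust-Region Method for Dual Decomposition of Stochastic Mixed-Integer Programming. *SIAM J. Optim.* **2019**, *29*, 318–342.
9. Fischer, F. An Asynchronous Proximal Bundle Method. *Math. Program.* **2025**, *209*, 825–857.
10. Colonetti, B.; Finardi, E.C.; de Oliveira, W. A Mixed-Integer and Asynchronous Level Decomposition with Application to the Stochastic Hydrothermal Unit-Commitment Problem. *Algorithms* **2020**, *13*, 235.
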